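# The Cost of Cloning in the Student-Project Allocation Problem with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olaosebikan and Manlove showed that the natural way of cloning the Student-Project Allocation problem with Ties (SPA-ST) into the Hospitals/Residents problem with Ties (HRT) does not preserve super-stability. We determine how large a correct cloning has to be. A *$k$-clone* of a lecturer is an HRT gadget with hospital capacities at most $k$ that, under super-stability, responds to every set of applications as the lecturer does. We prove that every lecturer with capacity $d$ and $n$ acceptable pairs has a $k$-clone with
$$O\!\left(n\left(1+\frac{\log(d+1)}{\log(k+1)}\right)\right)$$
acceptable pairs. For all $k$, $d$ and $n\ge 2d$ we give a matching lower bound, attained by a lecturer with a strict list and projects of capacity 1. Thus SPA-ST has a linear-size cloning into HRT, but linear size requires hospitals of capacity $d^{\Omega(1)}$ in the worst case. We also settle the classical case. The smallest Stable Marriage clone of a hospital with capacity $c$ and a strict list of $n>c$ residents has size $\Theta(n\log(1+\min\{c,n-c\}))$, whereas the textbook construction has size $nc$.

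## 1 Introduction

In the *Student-Project Allocation problem* with lecturer preferences over students [1], students rank projects, lecturers rank students, and both projects and lecturers have capacities. When the lists may contain ties, the problem is called SPA-ST. Its strongest solution concept is *super-stability*, which amounts to stability under every way of breaking the ties. If each lecturer offers a single project, with the same capacity as her own, we obtain the *Hospitals/Residents problem with Ties* (HRT). If all capacities are also 1, we obtain the *Stable Marriage problem with Ties and Incomplete lists* (SMTI).

A standard way to pass from a richer model to a simpler one is *cloning*, in which each capacitated agent is replaced by a gadget. For strict preferences, a hospital of capacity $c$ is traditionally replaced by $c$ hospitals of capacity 1 [9, 10]. This multiplies the number of acceptable pairs by $c$. It also fails for super-stability, since two tied residents who both fit into the hospital now compete for its first copy.

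Olaosebikan and Manlove [16] gave a linear-time algorithm for super-stability in SPA-ST. To explain why the HRT algorithm of Irving, Manlove and Scott [11] does not suffice, they examined a cloning in which projects become hospitals and dummy residents absorb the surplus capacity [16, Section 2.3]. They showed that it can destroy all super-stable matchings, and that the obvious repair leads to exponentially many HRT instances. Their example concerns one method. Here we ask how much of the obstacle remains when every gadget is allowed.

**Related work.** The cloning examined in [16] is due to Cooper and Manlove [6], who considered it for weak stability. A transformation from HRT to SMTI for weak stability is given in [14, Theorem 3.11]. Later work has treated student-project allocation directly or within more general models. Kamiyama [12] gave a polynomial-time algorithm for super-stability under matroid constraints, and Ayegba, Olaosebikan and Manlove [4] studied the lattice of stable matchings for strict lists. We are not aware of an earlier superlinear lower bound on the size of a cloning, or of a near-linear cloning of large hospitals into Stable Marriage.

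We borrow three ideas. Viewing a matching instance as a network of comparator-like gates, possibly with cycles, goes back to Subramanian [18], Mayr and Subramanian [15] and Feder [8]. Our constructions for small capacities use the sorting networks of Ajtai, Komlós and Szemerédi [2] and Chvátal [5]. Our lower bound adapts the weight argument of Alekseyev for acyclic selection networks [3] (see [13, Section 5.3.4]) to arbitrary matching instances.

**Our contribution.** We measure size by the number of acceptable pairs. Clones are defined formally in Section 2.2, and all logarithms are to base 2.

1. Every lecturer with capacity $d$ and $n$ acceptable pairs has a $k$-clone of size $O(n(1+\log(d+1)/\log(k+1)))$ (Theorem 1). Consequently an SPA-ST instance of size $L$, with lecturer capacities at most $d$, reduces to one HRT instance of size at most $45L$, and to one SMTI instance of size $O(L\log(d+1))$. In both cases the super-stable matchings of the new instance project onto exactly those of the old one.

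2. For all $k$, $d$ and $n\ge2d$, there is a lecturer for whom this bound is optimal up to an absolute constant (Theorem 2). She has a strict list and all her projects have capacity 1. In particular, no cloning that limits hospital capacities to the project capacities can have linear size.

3. For every hospital with capacity $c$ and a strict list of length $n>c$, and for every $k$, we determine the size of the smallest $k$-clone up to an absolute constant (Theorem 3).

The lower bounds concern gadgets that replace a lecturer independently of the rest of the instance. They are not lower bounds on running time.

Section 2 gives the definitions and the known results that we use. Section 3 constructs the clones, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminary definitions and results

### 2.1 Super-stability in SPA-ST

Each project $p$ has a capacity $c_p\geq1$ and is offered by one lecturer. Each lecturer $l$ has a capacity $d_l$, which is at least the capacity of each of her projects. A student ranks the projects that she finds acceptable, and a lecturer ranks the students who find one of her projects acceptable. Ties are allowed in all lists.

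Let $E_p$ be the set of acceptable pairs $(s,p)$ involving $p$, and let $E_l$ be the union of $E_p$ over the projects of $l$. The lecturer compares pairs by comparing their students, so two pairs with the same student are tied. We write $e\succ f$ for strict preference and $e\succeq f$ for strict preference or indifference. For a set $A$, the notation $A\succ e$ means that $f\succ e$ for all $f\in A$. The *size* $|I|$ of an instance $I$ is its number of acceptable pairs.

An *assignment* $M$ is a set of acceptable pairs in which no student occurs twice. A student $s$ *claims* an acceptable project $p$ in $M$ unless she is assigned to a project that she strictly prefers to $p$. In particular, she claims her own project. Let $X_l(M)$ be the set of pairs $(s,p)\in E_l$ such that $s$ claims $p$.

**Definition 1 (Selection).** Let $A\subseteq X\subseteq E_l$. Then $A$ is a *selection from $X$* if $|A|\le d_l$, if $|A\cap E_p|\le c_p$ for every project $p$ of $l$, and if every pair $e=(s,p)\in X\setminus A$ satisfies at least one of the following:

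- (D1) $|A|=d_l$ and $A\succ e$;
- (D2) $|A\cap E_p|=c_p$ and $A\cap E_p\succ e$.

An assignment $M$ is a *super-stable matching* if $M\cap E_l$ is a selection from $X_l(M)$ for every lecturer $l$. This agrees with [16, Definition 2]. There, a claimed pair outside $M$ fails to block exactly when (D2) holds, or $p$ is undersubscribed and (D1) holds. The restriction to undersubscribed $p$ can be dropped, because (D1) implies (D2) when $p$ is full.

In HRT we call the students *residents*, and we call a lecturer together with her single project a *hospital*. If an HRT instance has no ties, its super-stable matchings are its ordinary stable matchings.

Let $H_{n,c}$ denote a hospital with capacity $c$ and the strict list $1,2,\dots,n$. Its only selection from $X$ consists of the best $\min\{c,|X|\}$ members of $X$.

### 2.2 Clones

Suppose that an HRT instance $G$ has distinct residents $t_e$ for $e\in E_l$. We call these residents *terminals* and the other residents *dummies*. For $X\subseteq E_l$, let $G[X]$ be obtained by deleting the terminals $t_e$ with $e\notin X$.

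**Definition 2 (Clone).** The instance $G$ is a *$k$-clone* of $l$ if its hospitals have capacity at most $k$ and, for all $A\subseteq X\subseteq E_l$, the following are equivalent:

- (a) $A$ is a selection from $X$;
- (b) $G[X]$ has a super-stable matching whose assigned terminals are exactly the $t_e$ with $e\in A$.

The clone is *simple* if each terminal $t_e$ lists just one hospital $h_e$, and these hospitals are distinct. We write $C_k(l)$ for the least size of a $k$-clone of $l$.

Quantifying over $X$ expresses that the gadget must work whatever the rest of the instance looks like: a student can always be kept away from $l$ by giving her a private first choice. The textbook cloning of $H_{n,c}$ is a 1-clone of size $nc$, which is not simple for $c>1$. Our constructions give simple clones, while our lower bounds apply to all clones.

Let $I$ be an instance of SPA-ST, and let $G_l$ be a simple clone of each lecturer $l$. Form an HRT instance $J$ from the disjoint union of the $G_l$ by merging all the terminals $t_{(s,p)}$ of a student $s$ into a single resident $s$. She ranks the hospitals $h_{(s,p)}$ as she ranks the projects $p$. Then $|J|=\sum_l|G_l|$. The *projection* of an assignment $M'$ in $J$ is the set of pairs $(s,p)$ with $(s,h_{(s,p)})\in M'$.

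**Lemma 1.** *The projections of the super-stable matchings in $J$ are exactly the super-stable matchings in $I$.*

*Proof.* Let $M'$ be an assignment in $J$ with projection $M$. Its restriction to the hospitals of $G_l$ can be read as an assignment $M'_l$ in $G_l[X_l(M)]$.

Each hospital of $G_l$ has the same claimants in $M'$ as in $M'_l$. This is clear for dummies. A student $s$ claims $h_{(s,p)}$ in $M'$ exactly when $(s,p)\in X_l(M)$, and a terminal that is present always claims her only hospital. Hence $M'$ is super-stable if and only if every $M'_l$ is. In that case each $M\cap E_l$ is a selection from $X_l(M)$, so $M$ is super-stable.

Conversely, let $M$ be super-stable in $I$. For each $l$, choose a super-stable matching in $G_l[X_l(M)]$ whose assigned terminals correspond to $M\cap E_l$. Their union is an assignment in $J$ with projection $M$, and it is super-stable by the previous paragraph. ∎

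### 2.3 Known results

**Fact 1** ([11]; [16, Proposition 1]). A super-stable matching is stable in every instance obtained by breaking the ties.

**Fact 2** ([9, 17]). An HRT instance without ties has a stable matching. All its stable matchings assign the same residents, and give each hospital the same number of residents.

**Fact 3** ([7, 9]). An HRT instance without ties has a resident-optimal stable matching. If further residents are added, none of the original residents is better off in the new resident-optimal stable matching.

An *$m$-sorter* outputs its $m$ inputs in non-decreasing order.

**Fact 4** ([2, 5]). There is an absolute constant $K$ such that, for all $N,m\ge2$, some network sorts $N$ inputs in at most $K(1+\log N/\log m)$ layers, each consisting of disjoint sorters with at most $m$ inputs.

More precisely, Chvátal [5] obtains depth $(48+o(1))\log_mN+115$ for $N\ge m$, as $m\to\infty$. Bounded values of $m$ are covered by [2], and one sorter suffices when $N<m$.

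## 3 Cloning a lecturer under super-stability

We describe clones as networks. Section 3.1 defines these and translates them into HRT. Sections 3.2–3.4 give a linear-size network for any lecturer, and Section 3.5 reduces its capacities.

### 3.1 Definitions relating to the construction

A *gate* has a capacity $c\ge1$ and a ranked list of *ports*, which may contain ties. Each port has an input bit and an output bit, and the output is at most the input. A port is *active* if its input is 1. An active port is *accepted* if its output is 0 and *rejected* if its output is 1.

The gate is *satisfied* if both of the following hold:

- at most $c$ ports are accepted;
- if some port is rejected, then exactly $c$ ports are accepted, and each accepted port is ranked strictly above each rejected port.

A gate without ties is *strict*. A strict gate is satisfied exactly when it rejects all active ports other than the first $c$.

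A *network* consists of gates and *wires*. A wire leads from the output of one port to the input of a different port. At most one wire enters each port and at most one leaves it. Cycles are allowed. Some ports without wires are designated *external*, and every other port with no entering wire is *constant*.

A *state* assigns the bits so that every gate is satisfied, the two ends of every wire agree, and every constant port is active. A network whose external ports are indexed by $E_l$ *realises* $l$ if the following holds for all $A\subseteq X\subseteq E_l$: some state has $X$ as its active external ports and $A$ as its accepted external ports if and only if $A$ is a selection from $X$.

**Lemma 2.** *If a network with $N$ ports and gate capacities at most $k$ realises $l$, then $l$ has a $k$-clone of size at most $3N$. The clone is simple if no gate has two external ports, and it has no ties if all gates are strict.*

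*Proof.* Create a resident $\rho_\pi$ for each port $\pi$. Each gate becomes a hospital with the same capacity, which ranks these residents as the gate ranks its ports. Each wire $\pi\to\pi'$ becomes a *relay* hospital of capacity 1 that prefers $\rho_\pi$ to $\rho_{\pi'}$.

The strict list of $\rho_\pi$ consists of the relay of the wire entering $\pi$, then the gate of $\pi$, then the relay of the wire leaving $\pi$. Missing relays are omitted. The terminals are the residents of the external ports. Call this instance $G$. It has size at most $3N$.

Take a super-stable matching in $G[X]$. Declare $\pi$ active if $\rho_\pi$ is present and claims its gate, and accepted if $\rho_\pi$ is assigned to its gate. Every gate is then satisfied. The constant ports and the external ports in $X$ are active, because their residents rank the gate first.

Now consider a wire $\pi\to\pi'$. The resident $\rho_\pi$ claims the relay exactly when $\pi$ is rejected. The resident $\rho_{\pi'}$ always claims the relay, so she is assigned to it exactly when $\rho_\pi$ does not claim it. Finally, $\pi'$ is active exactly when $\rho_{\pi'}$ is not assigned to the relay. Thus the ends of the wire agree, and we have a state.

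Conversely, take a state with active external ports $X$. Assign each resident $\rho_\pi$ of $G[X]$ to her entering relay if $\pi$ is inactive, and to her gate if $\pi$ is accepted. If $\pi$ is rejected, assign her to her leaving relay, or leave her unassigned if there is none. The claimants of each gate correspond to its active ports, and each relay holds its best claimant. So the assignment is super-stable.

In both directions, the assigned terminals correspond to the accepted external ports. ∎

We use three kinds of small gate.

**Sorters.** Take a strict gate of capacity $m-1$ in which $m$ ports receive the bits to be sorted and are followed by $m-1$ constant ports. If $S$ of the bits are 1, the last $m$ outputs indicate whether $S\ge m$, $S\ge m-1$, …, $S\ge1$. So this gate is an $m$-sorter.

**Comparators.** A *comparator* is a 2-sorter. Its ports have inputs $a,b,1$ and outputs $0,\ a\wedge b,\ a\vee b$.

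**Tests.** A *test* is a comparator whose last two ports are tied. It cannot be satisfied when $a=0$ and $b=1$. In the other three cases its last two outputs are $b$ and $a$. So a test enforces $a\ge b$ and passes both bits on unchanged.

### 3.2 Description of the network

Fix a lecturer $l$, and write $E=E_l$ and $d=d_l$. Choose a linear order $<$ on $E$ that extends her preferences, with better pairs first. We discard projects with no acceptable pair. We also assume that $c_p\le|E_p|$, since lowering $c_p$ to $|E_p|$ changes no selection.

When a project $p$ is fixed, we write $c=c_p$ and $E_p=\{e_1<\dots<e_m\}$, and we abbreviate a subscript $e_i$ to $i$.

The network $\mathcal N_l$ has the following gates.

- **(N1)** For each $e\in E$, a comparator with inputs $w_e,v_e$ and outputs $g_e=w_e\wedge v_e$ and $u_e=w_e\vee v_e$.
- **(N2)** For each $e\in E$, a comparator with inputs $u_e,x_e$ and outputs $r_e=u_e\wedge x_e$ and $y_e=u_e\vee x_e$. Its second port, with input $x_e$ and output $r_e$, is the external port for $e$.
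- **(N3)** For each project $p$, a strict *project gate* with capacity $c$ and $m+c$ ports. For $i\le m$, port $i$ has input $y_i$ and output $v_i$. The last $c$ ports are constant, and we call their outputs $g_{m+1},\dots,g_{m+c}$.
- **(N4)** A strict *lecturer gate* with capacity $d$ and one port for each $e\in E$, in the order $<$. The port for $e=e_i\in E_p$ has input $z_e=g_{i+c}$ and output $w_e$.
- **(N5)** A test of $w_e\ge w_f$ whenever $e<f$ are tied and consecutive in $E$. A test of $u_e\ge u_f$ whenever $e<f$ are tied and consecutive in some $E_p$.

A bit that is tested passes through its one or two tests on the way to the comparator that reads it. Thus every output feeds at most one input. Items (N1)–(N5) contribute at most $3,3,2,1$ and $6$ ports per pair respectively, so $\mathcal N_l$ has at most $15|E|$ ports.

The intended meaning is that $w_e=1$ when the lecturer is closed to $e$, and $u_e=1$ when either the lecturer or the project is closed to $e$. The lecturer gate does not see which pairs are accepted. Instead, the shift by $c$ in (N4) makes each project report its number of accepted pairs in the positions just before the lecturer's cut-off. This report is enough to keep the cut-off in place.

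### 3.3 Example

Consider the lecturer in the counterexample of [16, Section 2.3]. She has capacity 1 and the list $s_1\;(s_2\;s_3)$, where the brackets denote a tie. She offers projects $p_1$ and $p_2$, each of capacity 1. In the super-stable matching of that instance, all four of her pairs are claimed and only $(s_1,p_1)$ is selected. Table 1 shows the corresponding state. The constant port of each project gate is rejected, which supplies the bits $z_e$ in the second and fourth rows.

| $e$ | $x_e$ | $u_e$ | $y_e$ | $v_e$ | $g_e$ | $z_e$ | $w_e$ | $r_e$ |
|---|---|---|---|---|---|---|---|---|
| $(s_1,p_1)$ | 1 | 0 | 1 | 0 | 0 | 1 | 0 | 0 |
| $(s_2,p_1)$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $(s_2,p_2)$ | 1 | 1 | 1 | 0 | 0 | 1 | 1 | 1 |
| $(s_3,p_2)$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

*Table 1. A state of $\mathcal N_l$ for the lecturer on whom the natural cloning fails.*

### 3.4 Correctness of the network

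The next two lemmas show that $\mathcal N_l$ realises $l$.

**Lemma 3.** *In any state of $\mathcal N_l$, the set $A$ of accepted external ports is a selection from the set $X$ of active external ports.*

*Proof.* Let $a_e=x_e-r_e$ be the indicator of $A$. Comparators preserve sums, so $w_e+v_e=g_e+u_e$ and $u_e+x_e=r_e+y_e$. Hence
$$y_e-v_e=a_e+w_e-g_e. \tag{1}$$
The left side indicates whether the project gate accepts the port of $e$.

*Capacities.* Fix a project $p$. If $e\in A$, then $u_e=0$, so $v_e=0$ and $y_e=1$. The project gate therefore accepts every member of $A\cap E_p$, which gives $|A\cap E_p|\le c$.

Because of its constant ports, this gate accepts exactly $c$ ports. By (1),
$$\sum_{i=1}^m(a_i+w_i-g_i)+\sum_{i=m+1}^{m+c}(1-g_i)=c .$$
If $g_i=1$, then port $i$ is rejected, so $g_1=\dots=g_c=0$. It follows that $\sum_{i=1}^{m+c}g_i=\sum_{i=1}^m z_i$, and hence that $|A\cap E_p|=\sum_{i=1}^m(z_i-w_i)$. Summing over the projects, $|A|$ equals the number of ports accepted by the lecturer gate. Thus $|A|\le d$.

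*Claim. If $w_f=1$, then $|A|=d$ and every member of $A$ precedes $f$ in the order $<$.*

It suffices to prove this for the first pair $f$ with $w_f=1$. Let $T=\{e:e<f\}$. The lecturer gate rejects $f$ but no member of $T$, so $\sum_{e\in T}z_e=d$.

Fix $p$, write $T\cap E_p=\{e_1,\dots,e_t\}$, and put $\alpha=|A\cap T\cap E_p|$. For $i\le t$ we have $w_i=g_i=0$. By (1), the project gate accepts exactly $\alpha$ of its first $t$ ports. Also,
$$\sum_{i=1}^t z_i=\sum_{i=c+1}^{t+c}g_i\le\sum_{i=t+1}^{t+c}g_i ,$$
and the last sum is at most the number of rejected ports among $t+1,\dots,t+c$.

If one of these $c$ ports is rejected, then all accepted ports lie among $1,\dots,t+c$. In that case $c-\alpha$ of these $c$ ports are accepted, so at most $\alpha$ are rejected. Hence $\sum_{i=1}^t z_i\le\alpha$ in every case. Summing over $p$ gives $d\le|A\cap T|$. Since $|A|\le d$, the claim follows.

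*Rejected pairs.* Let $e\in X\setminus A$ have project $p$. Then $u_e=1$. We consider two cases.

(i) Some $f\succeq e$ has $w_f=1$. Let $f^*$ be the first pair in $E$ that is tied with $f$, possibly $f$ itself. The tests give $w_{f^*}=1$. By the claim, $|A|=d$ and all of $A$ precedes $f^*$. So $A\succ f\succeq e$, and (D1) holds.

(ii) Every $f\succeq e$ has $w_f=0$. Let $e_j$ be the first pair in $E_p$ that is tied with $e$, possibly $e$ itself. The tests give $u_j=1$, and we have $w_i=g_i=0$ for all $i\le j$. Hence $v_j=1$, so the project gate accepts $c$ ports before port $j$. By (1), these ports correspond to members of $A$. As $|A\cap E_p|\le c$, they make up all of $A\cap E_p$, and (D2) holds. ∎

**Lemma 4.** *If $A$ is a selection from $X$, then $\mathcal N_l$ has a state whose active external ports are $X$ and whose accepted external ports are $A$.*

*Proof.* Let $W=\{e\in E:A\succ e\}$ if $|A|=d$, and let $W=\emptyset$ otherwise. Put $A_p=A\cap E_p$ and $W_p=W\cap E_p$. Define
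$$U_p=\begin{cases}\{e\in E_p:A_p\succ e\}&\text{if }|A_p|=c_p,\\ W_p&\text{otherwise,}\end{cases}\qquad\quad U=\bigcup_pU_p .$$
The sets $W$ and $U_p$ are final segments of $E$ and $E_p$ respectively, and neither splits a tie. Moreover $W\subseteq U$ and $U\cap A=\emptyset$. By (D1) and (D2), $X\setminus A\subseteq U$.

Let $x,w,u$ be the indicators of $X,W,U$. All tests are then satisfied. By (N2), $r$ and $y$ are the indicators of $X\setminus A$ and $A\cup U$. Let the project gates determine $v$ and the bits $g_{m+1},\dots,g_{m+c}$. Put $g_e=w_e\wedge v_e$, and define $z$ as in (N4). It remains to check that $u=w\vee v$ and that the lecturer gate outputs $w$.

Fix $p$. The active ports of its gate are the ports of $A_p$, followed by all ports $i>m-|U_p|$. So the gate rejects exactly the ports
$$i>m-|U_p|+c-|A_p| .$$

If $|A_p|=c$, then $v=u\ge w$ on $E_p$ and all constant ports are rejected. If $|A_p|<c$, then $v\le w=u$ on $E_p$, so $g_i=1$ exactly when port $i$ is rejected. In both cases $u=w\vee v$ on $E_p$, and for $1\le i\le m+c$,
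$$g_i=1\iff i>m-|W_p|-|A_p|+c .$$
Therefore $z_i=1$ exactly when $i>m-|W_p|-|A_p|$. Since $|W_p|+|A_p|\le m$, these indices consist of $W_p$ and $|A_p|$ further pairs.

The active ports of the lecturer gate are thus $W$ and $|A|$ other ports, all of which precede $W$. We have $|A|\le d$, with equality if $W\ne\emptyset$. So the gate rejects exactly $W$. ∎

### 3.5 Reducing the capacities

A strict gate with $n$ ports and capacity $c$ behaves as $H_{n,c}$. Inside any network, it may therefore be replaced by a network that realises $H_{n,c}$, with the external ports of the replacement taking over the roles and wires of the old ports. If $n\le c$, the gate never rejects, and $n$ one-port gates of capacity 1 will do. The next lemma handles the other case.

**Lemma 5.** *Let $n>c\ge1$, $k\ge1$ and $\mu=\min\{c,n-c\}$. Then $H_{n,c}$ is realised by a network of strict gates of capacity at most $k$, none with two external ports, in which the number of ports is*
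$$O\!\left(n\left(1+\frac{\log(\mu+1)}{\log(k+1)}\right)\right).$$

*Proof.* **Step 1: the bound with $q=n-c$ in place of $\mu$.** We feed the output of a sorting network back into its input.

For $i>c$, take a comparator with inputs $w_i,x_i$ and outputs $r_i=w_i\wedge x_i$ and $y_i=w_i\vee x_i$. Its second port is external. For $i\le c$, take a strict gate of capacity 1 with an external port followed by a constant port. Its outputs are $r_i=0$ and $y_i=x_i$, and we put $w_i=0$.

Let $\sigma_1\le\dots\le\sigma_n$ be the bits $y_1,\dots,y_n$ in sorted order. We compute $\sigma_1,\dots,\sigma_q$ by an acyclic network, as follows. Start with $q$ of the bits. Repeatedly add up to $q$ new bits, sort, and keep the $q$ smallest. This takes $\lceil n/q\rceil-1$ sorts of at most $2q$ bits each. By Fact 4 with $m=k+1$, it needs $O(n(1+\log(q+1)/\log(k+1)))$ ports in gates of capacity at most $k$.

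Close the cycle by wiring $\sigma_j$ to $w_{c+j}$ for $1\le j\le q$.

Consider a state with active external ports $X$. Then $w$ is the indicator of a final segment $W$ of $\{1,\dots,n\}$, and
$$|W|=\max\Big\{0,\ \sum_i y_i-c\Big\},\qquad \sum_iy_i=|W|+|X\setminus W| .$$
So $|X\setminus W|\le c$, with equality if $W\neq\emptyset$. The accepted external ports are $X\setminus W$, and these are therefore the best $\min\{c,|X|\}$ members of $X$.

A state exists for every $X$. Take $W=\emptyset$ if $|X|\le c$, and otherwise let $W$ consist of all indices after the $c$-th member of $X$. Then $W\subseteq\{c+1,\dots,n\}$ and the two equations above hold, so the sorted bits reproduce $w$.

**Step 2: the case $c<n-c$.** Cut the list into $\lceil n/c\rceil$ consecutive blocks of length at most $c$. Give each block a strict gate of capacity $c$ whose ports are, in order:

- $c$ *carry* ports, omitted for the first block;
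- the external ports of the block;
- $c$ constant ports, whose outputs are wired to the carry ports of the next block, if there is one.

If $S$ of the carry and external ports of such a gate are active, it rejects exactly $\min\{c,S\}$ constant ports. By induction, the number of active carry ports of a block is the smaller of $c$ and the number of members of $X$ in earlier blocks. So an external port is rejected exactly when it is active and at least $c$ members of $X$ precede it. Thus the chain realises $H_{n,c}$.

Each block gate has between $c+1$ and $3c$ ports. Replacing each one as in Step 1, where now $q\le2c$, gives the required bound. ∎

The following theorem collects Lemmas 2–5.

**Theorem 1.** *For every $k\ge1$, every lecturer with capacity $d$ and $n$ acceptable pairs has a simple $k$-clone of size*
$$O\!\left(n\left(1+\frac{\log(d+1)}{\log(k+1)}\right)\right).$$
*If $k\ge d$, the size can be taken to be at most $45n$.*

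*Proof.* By Lemmas 3 and 4, $\mathcal N_l$ realises $l$. It has at most $15n$ ports, its capacities are at most $d$, and no gate has two external ports. For $k\ge d$, apply Lemma 2.

For $k<d$, only the project gates and the lecturer gate can have capacity greater than $k$. They are strict, have no external ports, and have at most $3n$ ports in total. Replace them as described above, and then apply Lemma 2. ∎

**Corollary 1.** *Let $I$ be an instance of SPA-ST of size $L$, with lecturer capacities at most $d$. Each of the following can be chosen so that its super-stable matchings project onto exactly the super-stable matchings in $I$:*

1. *an HRT instance of size at most $45L$, constructible in linear time;*
2. *an SMTI instance of size $O(L\log(d+1))$.*

*If $I$ is an HRT instance without ties, the second instance can be chosen without ties.*

*Proof.* Apply Lemma 1 to the clones of Theorem 1, with $k=d$ and $k=1$ respectively. The networks $\mathcal N_l$ can be written down directly from the preference lists, which gives the time bound. For the last statement, apply Lemmas 5 and 2 to each hospital, using one-port gates for a hospital whose list is no longer than its capacity. ∎

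## 4 Lower bounds on the size of a clone

We first prove an inequality that holds in every instance without ties, and then apply it to clones.

### 4.1 A weight inequality

Let $T$ be a finite set, and let $f:2^T\to\{0,1\}$ be monotone. If $f$ is not constant, let $\lambda(f)$ be the least size of a set $X$ with $f(X)=1$. If $f$ is constant, let $\lambda(f)=1$. The *weight* of $f$ is $\varphi(f)=\log\lambda(f)\ge0$.

If $f_1,\dots,f_j$ are monotone and none is identically zero, then
$$f\ge f_1\wedge\dots\wedge f_j\quad\Longrightarrow\quad\lambda(f)\le\lambda(f_1)+\dots+\lambda(f_j). \tag{2}$$
To see this, take the union of a smallest satisfying set for each $f_i$.

Now let $G$ be an HRT instance without ties, and let $T$ be a set of its residents. For $X\subseteq T$, let $G[X]$ be obtained by deleting $T\setminus X$. Define two families of functions with values in $\{0,1\}$:

- for a resident $r$, let $\alpha_r(X)=1$ if $r$ is present and unassigned in the stable matchings of $G[X]$;
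- for a hospital $h$, let $\beta_h(X)=1$ if $h$ has an assignee in those matchings.

These are well defined by Fact 2.

**Lemma 6.** *The functions $\alpha_r$ and $\beta_h$ are monotone. If all capacities in $G$ are at most $k$, then*
$$\sum_r\varphi(\alpha_r)+\sum_h\varphi(\beta_h)\le|G|\log(k+1).$$

*Proof.* Let $M_X$ be the resident-optimal stable matching in $G[X]$. For an acceptable pair $\varepsilon=(r,h)$, let $P_\varepsilon(X)$ indicate that $r$ is present and claims $h$ in $M_X$. Let $R_\varepsilon(X)$ indicate that, in addition, $r$ is not assigned to $h$.

By Fact 3, $P_\varepsilon$, $R_\varepsilon$ and $\alpha_r$ are monotone. By stability, each hospital holds as many of its best claimants as its capacity allows. In particular, $\beta_h$ is the disjunction of the functions $P_{(r,h)}$, so it is monotone too.

We add up the quantities $\varphi(R_\varepsilon)-\varphi(P_\varepsilon)$ in two ways.

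*By residents.* Let $\varepsilon_1,\dots,\varepsilon_j$ be the pairs of $r$ in her order of preference. The function $P_{\varepsilon_1}$ indicates that $r$ is present, so it has weight 0. Also $P_{\varepsilon_{i+1}}=R_{\varepsilon_i}$ for $i<j$, and $R_{\varepsilon_j}=\alpha_r$. The sum over the pairs of $r$ therefore telescopes to $\varphi(\alpha_r)$. If her list is empty, then $\varphi(\alpha_r)=0$. Hence
$$\sum_\varepsilon\big(\varphi(R_\varepsilon)-\varphi(P_\varepsilon)\big)=\sum_r\varphi(\alpha_r). \tag{3}$$

*By hospitals.* Fix a hospital $h$ of capacity $c$. A pair with $P_\varepsilon\equiv0$ has $R_\varepsilon\equiv0$ and contributes nothing. Number the other pairs of $h$ as $1,\dots,\ell$, in its order of preference. We show that
$$\varphi(\beta_h)+\sum_{i=1}^\ell\varphi(R_i)\le\sum_{i=1}^\ell\varphi(P_i)+\ell\log(c+1). \tag{4}$$
This is trivial if $\ell=0$, so assume that $\ell\ge1$.

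We have $R_i=1$ exactly when $P_i=1$ and at least $c$ of $P_1,\dots,P_{i-1}$ equal 1. In particular $R_i\equiv0$ for $i\le c$.

Start with a pool of indices $\{1,\dots,\min\{c,\ell\}\}$. For $i=c+1,\dots,\ell$ in turn, add $i$ to the pool and then remove an index $j(i)$ that maximises $\lambda(P_j)$ over the pool. Just before the removal, the pool consists of $i$ and $c$ smaller indices, so the conjunction of its functions implies $R_i$. By (2), $\lambda(R_i)\le(c+1)\lambda(P_{j(i)})$, that is,
$$\varphi(R_i)\le\varphi(P_{j(i)})+\log(c+1).$$

Let $j_0$ be an index that remains in the pool at the end. Since $\beta_h\ge P_{j_0}$, we have $\varphi(\beta_h)\le\varphi(P_{j_0})$. The indices $j_0,j(c+1),\dots,j(\ell)$ are distinct and all weights are non-negative, so (4) follows.

Summing (4) over the hospitals and using (3) proves the lemma. ∎

The proof only compares sums of weights. It therefore needs no assumption that the chains of rejections in $G$ are acyclic.

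### 4.2 Lower bounds for lecturers and hospitals

Let $G$ be a $k$-clone of $H_{n,c}$, and break its ties in any fixed way. For every $X$, the original $G[X]$ has a super-stable matching that assigns the correct terminals. By Fact 1, this matching remains stable after the ties are broken. By Fact 2, all stable matchings then assign the same terminals. So we still have a $k$-clone of the same size, and **we may assume that $G$ has no ties**.

Also $|G|\ge n$, because each terminal is assigned when she is the only terminal present.

**Lemma 7.** *For $n>c$, every $k$-clone $G$ of $H_{n,c}$ satisfies*
$$|G|\ge(n-c)\,\frac{\log(c+1)}{\log(k+1)} .$$

*Proof.* Apply Lemma 6 with $T$ the set of terminals. We have $\alpha_{t_i}(X)=1$ exactly when $X$ contains $t_i$ and at least $c$ of $t_1,\dots,t_{i-1}$. So $\lambda(\alpha_{t_i})=c+1$ for each of the $n-c$ indices $i>c$. All other terms in Lemma 6 are non-negative. ∎

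This shows that Theorem 1 cannot be improved.

**Theorem 2.** *Let $k,d\ge1$ and $n\ge2d$. There is a lecturer $l$ with capacity $d$, with $n$ acceptable pairs, with a strict list, and with all project capacities equal to 1, such that*
$$C_k(l)\ge\max\left\{n,\ \frac n2\cdot\frac{\log(d+1)}{\log(k+1)}\right\}.$$
*Hence, over all lecturers with capacity $d$ and $n\ge2d$ acceptable pairs, the maximum of $C_k(l)$ is $\Theta(n(1+\log(d+1)/\log(k+1)))$.*

*Proof.* Let $l$ rank $n$ students strictly and offer $n$ projects of capacity 1, where the $i$-th project is acceptable only to the $i$-th student. Condition (D2) never applies, so $l$ has the same selections, and hence the same clones, as $H_{n,d}$. The lower bound follows from Lemma 7 and $|G|\ge n$. The upper bound is Theorem 1. ∎

Lemma 7 is weak when $c$ is close to $n$. In that range we exchange the two sides of the market.

**Lemma 8.** *For $n>c$, every 1-clone $G$ of $H_{n,c}$ satisfies $2|G|\ge c\log(n-c+1)$.*

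*Proof.* For each $i$, add a hospital $b_i$ of capacity 1 that lists only $t_i$, and put it at the top of the list of $t_i$. The new instance $G^*$ has size $|G|+n\le2|G|$ and has no ties. All its capacities are 1, so we may exchange the roles of residents and hospitals. We apply Lemma 6 to the exchanged instance, with $T=\{b_1,\dots,b_n\}$.

Suppose that the members of $T$ that are present form the set $Z$. Every stable matching contains the pair $(t_i,b_i)$ for each $b_i\in Z$. The rest of it is a stable matching in $G$ with those $|Z|$ terminals deleted.

The functions in Lemma 6 include the following monotone functions of $Z$:

- for each hospital of $G$, the indicator that it is unmatched;
- for each dummy of $G$, the indicator that she is matched.

Call this indexed family $\mathcal F$, and let $\eta$ be the number of hospitals in $G$. Every matched hospital of $G$ is matched to a dummy or a terminal, and exactly $\min\{c,n-|Z|\}$ terminals are matched to hospitals of $G$. Hence
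$$\sum_{f\in\mathcal F}f(Z)=\eta-\min\{c,\ n-|Z|\}.$$

This sum is the same for all $Z$ with $|Z|\le n-c$. By monotonicity, $f(Z)=f(\emptyset)$ for every such $Z$ and every $f\in\mathcal F$. At $Z=T$ the sum is larger by $c$, so exactly $c$ members of $\mathcal F$ have $f(\emptyset)=0$ and $f(T)=1$. Each of them has $\lambda(f)\ge n-c+1$. Lemma 6 now gives $c\log(n-c+1)\le|G^*|\le2|G|$. ∎

**Theorem 3.** *Let $n>c\ge1$, $k\ge1$ and $\mu=\min\{c,n-c\}$. Then, with absolute implied constants,*
$$C_k(H_{n,c})=\Theta\!\left(n\left(1+\frac{\log(\mu+1)}{\log(k+1)}\right)\right).$$
*In particular, $C_1(H_{n,c})=\Theta(n\log(\mu+1))$. The upper bound is attained by a simple clone without ties.*

*Proof.* The upper bound follows from Lemmas 5 and 2.

For $k=1$, use Lemma 7 if $c\le n/2$ and Lemma 8 otherwise. In both cases
$$C_1(H_{n,c})\ge\tfrac14\,n\log(\mu+1). \tag{5}$$

For general $k$, let $G$ be a $k$-clone without ties. By the upper bound, each hospital of $G$ whose list has length $\ell$ has a simple 1-clone of size $O(\ell\log(k+1))$. This also holds trivially if $\ell$ is at most its capacity. Substitute these clones into $G$ as in Lemma 1, to obtain an instance $J$ with capacities 1 and size $O(|G|\log(k+1))$.

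Deleting terminals from a simple clone of a hospital leaves a simple clone of that hospital with the corresponding residents removed. So Lemma 1 applies to $G[X]$ and $J[X]$ for every $X$, and $J$ is a 1-clone of $H_{n,c}$. By (5), $|G|=\Omega(n\log(\mu+1)/\log(k+1))$. Together with $|G|\ge n$, this completes the proof. ∎

## 5 Discussion and concluding remarks

The failure of cloning observed in [16] does not extend to all gadgets. One HRT instance of linear size captures all the super-stable matchings of an SPA-ST instance. What remains of the obstacle is a trade-off between size and capacity. In the worst case, linear-size clones of lecturers with capacity $d$ exist exactly when hospitals of capacity $d^{\Omega(1)}$ are allowed, and cloning into Stable Marriage costs a factor of $\Theta(\log(d+1))$.

The lower bounds do not depend on super-stability. They use only that, after the ties of the gadget are broken, its stable matchings assign the correct terminals. They therefore also hold if Definition 2(b) is stated with weak stability, and for the classical setting without ties.

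Our results have two limitations. First, several super-stable matchings of the cloned instance may have the same projection, so the reduction does not preserve the number of solutions. Second, the upper bounds for $k<d$ inherit the large constant of Fact 4. The bound of $45n$ for $k\ge d$ and the lower bounds in Lemmas 7 and 8 do not involve that constant.

We leave the following questions open.

1. Theorem 3 determines $C_k$ for every hospital with a strict list, whereas Theorem 2 is a worst-case statement about lecturers. Is there a formula, correct up to a constant factor, for $C_k(l)$ for each individual lecturer $l$?
2. Can size $O(n\log(c+1))$ be achieved by a 1-clone of $H_{n,c}$ that has exactly one stable matching for every set of terminals?

## References

[1] D. J. Abraham, R. W. Irving and D. F. Manlove. Two algorithms for the student-project allocation problem. *Journal of Discrete Algorithms* 5:73–90, 2007.

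[2] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3:1–19, 1983.

[3] V. E. Alekseyev. Sorting algorithms with minimum memory. *Kibernetika* 5(5):99–103, 1969.

[4] P. Ayegba, S. Olaosebikan and D. Manlove. Structural aspects of the Student Project Allocation problem. arXiv:2501.18343, 2025.

[5] V. Chvátal. *Lecture Notes on the New AKS Sorting Network*. Technical report, Rutgers University, 1992. doi:10.7282/T379487B.

[6] F. Cooper and D. Manlove. A 3/2-approximation algorithm for the Student-Project Allocation problem. arXiv:1804.02731, 2018, Appendix A.

[7] V. P. Crawford. Comparative statics in matching markets. *Journal of Economic Theory* 54:389–400, 1991.

[8] T. Feder. *Stable Networks and Product Graphs*. Memoirs of the American Mathematical Society 555, 1995.

[9] D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics* 11:223–232, 1985.

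[10] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[11] R. W. Irving, D. F. Manlove and S. Scott. The Hospitals/Residents problem with Ties. In *Proceedings of SWAT 2000*, LNCS 1851, pages 259–271, 2000.

[12] N. Kamiyama. A matroid generalization of the super-stable matching problem. arXiv:2010.03820, 2020.

[13] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*. Second edition, Addison-Wesley, 1998.

[14] D. F. Manlove. *Algorithmics of Matching Under Preferences*. World Scientific, 2013.

[15] E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences* 44:302–323, 1992.

[16] S. Olaosebikan and D. Manlove. Super-stability in the Student-Project Allocation Problem with Ties. arXiv:1805.09887, 2018.

[17] A. E. Roth. On the allocation of residents to rural hospitals: a general property of two-sided matching markets. *Econometrica* 54:425–427, 1986.

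[18] A. Subramanian. A new approach to stable matching problems. *SIAM Journal on Computing* 23:671–700, 1994.
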